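# Optimal Oracle Complexity of Non-smooth Non-Convex Finite-Sum Coupled Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Yang, Lin and Yang (NeurIPS 2025) find approximate $\epsilon$-stationary solutions of non-smooth non-convex finite-sum coupled compositional problems with $O(\epsilon^{-5})$ stochastic oracle calls. We reduce this to the optimal $O(\epsilon^{-4})$, under weaker assumptions. One single-loop momentum method covers weakly convex outer functions with smooth or weakly convex inner functions, and the sampled inner functions need not be Lipschitz continuous in mean. The method also finds nearly $\epsilon$-KKT solutions under weakly convex stochastic constraints with $O(\epsilon^{-4})$ calls. With no condition on the rank of the inner Jacobians, it finds a nearly $\epsilon$-stationary solution of an $n$-term objective with $O(n\epsilon^{-5})$ calls. We prove a matching $\Omega(n\epsilon^{-5})$ lower bound for all randomized algorithms when $n\le\epsilon^{-2}$, and determine the trade-off between the two notions of stationarity.

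## 1 Introduction

The subject of this paper is *finite-sum coupled compositional optimization* (FCCO),
$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^nf_i(g_i(w)).\tag{1}$$
The outer functions $f_i:\mathbb R^{d_1}\to\mathbb R$ are known and may be non-smooth. The inner maps $g_i:\mathbb R^d\to\mathbb R^{d_1}$ are observed through noisy values and Jacobians. Group distributionally robust learning and exact penalty methods both lead to (1).

Chen et al. [1] replace each $f_i$ by its Moreau envelope with parameter $\lambda\asymp\epsilon$ and minimize the resulting objective $F_\lambda$. Their single-loop method SONEX uses $O(n\epsilon^{-5})$ oracle calls. It needs smooth $g_i$ whose samples are Lipschitz in mean, a condition they call MLC0. Their double-loop method ALEXR2 uses $\tilde O(n\epsilon^{-5})$ calls and needs convex $f_i$.

**Table 1.** Oracle calls for the targets defined in Section 3. Our upper bounds need neither MLC0 nor convex $f_i$. The lower bounds assume $n\le\epsilon^{-2}$, or $n\le\epsilon^{-1}$ in the third row. A dagger means that the number of terms or constraints is fixed.

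| Target | Earlier bound | This paper | Lower bound |
|---|---|---|---|
| Approximate $\epsilon$-stationary, smooth $g_i$ | $O(n\epsilon^{-5})$ [1] | $O(n\epsilon^{-4})$ | $\Omega(\epsilon^{-4}+n\epsilon^{-3})$ |
| $(\epsilon,\epsilon)$-stationary | $\tilde O(n\epsilon^{-5})$ [1] | $O(\epsilon^{-4}+n\epsilon^{-3})$ | matching |
| Nearly $\epsilon$-stationary for $F_\lambda$, $\lambda\asymp\epsilon$ | $\tilde O(n\epsilon^{-5})$ [1] | $O(n\epsilon^{-4})$ | matching |
| Nearly $\epsilon$-stationary for $F$ | $O(\epsilon^{-6})^\dagger$ [2]; $O(\epsilon^{-5})^\dagger$ in a special case [3] | $O(n\epsilon^{-5})$ | matching |
| The same, with smooth $g_i$ and a rank condition | $O(\epsilon^{-5})^\dagger$ [1] | $O(\epsilon^{-4})^\dagger$ | |
| Nearly $\epsilon$-KKT, weakly convex constraints | $\tilde O(\epsilon^{-5})^\dagger$ [1] | $O(\epsilon^{-4})^\dagger$ | |

**Novelty.** Methods for (1) keep estimates $u_i\approx g_i(w)$. The analysis of SONEX treats the error $e_i=u_i-g_i(w)$ as a gradient bias of size $\|e_i\|/\lambda$, and so needs $\|e_i\|\lesssim\epsilon^2$. We use instead that the search direction is an *unbiased* subgradient of a shifted objective, in which $g_i$ is replaced by $g_i+e_i$. We then pay only for changes of the shift, and errors of order $\epsilon$ are tolerable. These changes are small because momentum keeps the steps short. Our main lower bound rests on a new hard instance, which makes the algorithm repeat a mean estimation task $\Omega(1/\epsilon)$ times.

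**Contributions and Significance.** Let $\delta\in[\epsilon^2,\epsilon]$ be the tolerance allowed in the arguments of the outer subgradients. For $n\le\epsilon^{-2}$, Theorems 4.2 and 4.4 show that the complexity of (1) is
$$\Theta\Big(\frac1{\epsilon^4}+\frac{n}{\epsilon\delta^2}\Big).$$
The end $\delta=\epsilon$ is the criterion of [1] averaged over $i$. The end $\delta=\epsilon^2$ corresponds to near stationarity of $F$. Thus the exponent 5 can be lowered to 4 for the criteria of [1], but not for near stationarity in general. Table 1 lists the consequences.

## 2 Related work

**FCCO.** Smooth FCCO was studied in [4, 5]. Hu et al. [2] obtained $O(\epsilon^{-6})$ in the non-smooth weakly convex case under MLC0. For one convex outer function, variance-reduced prox-linear methods [3, 6] are available. In particular, [3] reaches near stationarity with $O(\epsilon^{-5})$ samples, under Lipschitz assumptions on the sampled maps and their Jacobians. For a more general compositional minimax problem, [7] obtains $O(\epsilon^{-6})$ when the dual noise is small. A two-tolerance notion of stationarity for deterministic compositions appears in [8].

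**Smoothing, momentum and tracking.** We take outer smoothing and the smoothed hinge penalty from [1]. Our potential argument extends the momentum analysis of Mai and Johansson [9], which builds on [10], to a randomly moving objective. Correcting an inner estimate by a Jacobian–vector product goes back to [11, 12], and rescaling a correction to compensate for block sampling goes back to [5]. Evaluating a derivative at a random point of a step is a device from [13, 14].

**Lower bounds.** The $\Omega(\epsilon^{-4})$ bound for smooth stochastic minimization is due to Arjevani et al. [15]. We use their Bernoulli masking and the hidden chains of [16]. Li and Pan [17] prove the same exponent for weakly convex minimization with an exact oracle. General stochastic nonconvex–concave problems have $\Omega(\epsilon^{-6})$ lower bounds for zero-respecting algorithms [18, 19]. Theorem 4.2(c) shows that (1) is easier.

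**Non-convex constrained optimization.** For weakly convex stochastic constraints, [1] improved the $O(\epsilon^{-6})$ bounds of [20, 21] to $\tilde O(\epsilon^{-5})$. The rate $O(\epsilon^{-4})$ was known for stochastic linear constraints [22]. Rates of $O(\epsilon^{-3})$ are reported in [23, 24] when the sampled gradients are themselves Lipschitz, at least in mean square. We make no such assumption.

## 3 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex, and $\partial h$ is its regular subdifferential. We write $\partial g_i(w)$ for the set of $d_1\times d$ matrices whose rows are subgradients of the coordinates of $g_i$.

**Assumption 3.1.** $F$ is bounded below and each $g_i$ is Lipschitz. Each $f_i$ is $C$-Lipschitz and $\rho_f$-weakly convex, and its proximal map is available. In addition, one of the following holds.

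- **(S)** Every $g_i$ has an $L_g$-Lipschitz Jacobian.
- **(W)** Every $f_i$ is coordinatewise non-decreasing, and all coordinates of every $g_i$ are $\rho_g$-weakly convex.

**Assumption 3.2.** An oracle call at $(i,w)$ draws a fresh sample $\xi$ and returns jointly measurable estimates $g_i(w,\xi)$ and $J_i(w,\xi)$ with
$$\mathbb Eg_i(w,\xi)=g_i(w),\qquad \mathbb E\|g_i(w,\xi)-g_i(w)\|^2\le\sigma^2,$$
$$J_i(w):=\mathbb EJ_i(w,\xi)\in\partial g_i(w),\qquad\mathbb E\|J_i(w,\xi)\|^2\le M^2.$$

**Remark.** The last bound follows from Lipschitz continuity and bounded variance. These assumptions therefore contain all three cases A1–A3 of [1].

Take $C,M\ge1$. Put $\rho_0=CL_g$ under (S) and $\rho_0=\sqrt{d_1}C\rho_g$ under (W). Given a starting point $w_0$, define
$$\rho=\rho_0+4\rho_fM^2+M,\qquad \lambda_0=\min\Big\{\frac1{2\rho_f},\frac1{(64C)^2}\Big\},\qquad\Delta=F(w_0)-\inf F+1.$$
Let $f_{i,\lambda}(u)=\min_t\{f_i(t)+\frac1{2\lambda}\|t-u\|^2\}$, with minimizer $\operatorname{prox}_{\lambda f_i}(u)$, and let $F_\lambda=\frac1n\sum_if_{i,\lambda}\circ g_i$.

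**Definition 3.3.** A point $w$ is

1. *nearly $\epsilon$-stationary* for a function $\Psi$ if some $z$ has $\|w-z\|\le\epsilon$ and $\operatorname{dist}(0,\partial\Psi(z))\le\epsilon$;
2. *approximate $\epsilon$-stationary* [1], under (S), if there are $t_i$ and $y_i\in\partial f_i(t_i)$ with $\max_i\|t_i-g_i(w)\|\le\epsilon$ and $\|\frac1n\sum_iJ_i(w)^\top y_i\|\le\epsilon$;
3. *$(\epsilon,\delta)$-stationary* if there are $z$, $t_i$, $y_i\in\partial f_i(t_i)$ and $B_i\in\partial g_i(z)$ with
$$\|w-z\|\le\epsilon,\qquad\Big\|\frac1n\sum_iB_i^\top y_i\Big\|\le\epsilon,\qquad\frac1n\sum_i\|t_i-g_i(z)\|\le\delta.$$

A random $w$ has one of these properties *in mean square* if the inequalities hold for the $L^2$ norms of their left sides, with random witnesses.

## 4 Oracle Complexity of Non-smooth FCCO

For a shift $e=(e_1,\dots,e_n)$, write $|e|^2=\frac1n\sum_i\|e_i\|^2$ and
$$H(w,e)=\frac1n\sum_{i=1}^nf_{i,\lambda}(g_i(w)+e_i).$$
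Subdifferentials of $H$ are taken in $w$. The function $H(\cdot,e)$ is $\rho$-weakly convex for all $e$ and all $\lambda\le\lambda_0$ (Lemma A.1).

### 4.1 A Single-loop Method for Smooth or Weakly Convex Inner Functions

**Algorithm 1: SLIM (Stochastic Line-Integral Momentum).**

*Input:* $w_0,\lambda,\eta,\beta,\gamma,T$. Set $v_0=0$. For each $i$, let $u_{i,0}$ be the average of $\lceil1/\gamma\rceil$ samples of $g_i(w_0,\xi)$.

For $t=0,\dots,T-1$, with all draws independent:

1. Draw $i$ uniformly from $\{1,\dots,n\}$ and set $G_t=J_i(w_t,\xi)^\top\nabla f_{i,\lambda}(u_{i,t})$.
2. Set $v_{t+1}=(1-\beta)v_t+\beta G_t$, $\;h_t=-\eta v_{t+1}$ and $w_{t+1}=w_t+h_t$.
3. Draw $j$ uniformly from $\{1,\dots,n\}$ and $s$ uniformly from $[0,1]$. Set
$$u_{j,t+1}=(1-\gamma)u_{j,t}+\gamma g_j(w_t,\xi')+nJ_j(w_t+sh_t,\xi'')h_t,$$
and leave the other estimates unchanged.

*Output:* $w_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$.

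**Proposition 4.1.** Let Assumptions 3.1 and 3.2 hold. Let $0<\epsilon\le1$, $0<\delta\le\epsilon/(64C)$ and $\delta/C\le\lambda\le\lambda_0$. Set
$$\eta=\min\Big\{\frac{\epsilon^2}{24\rho C^2M^2},\ \frac{\delta^2}{n\epsilon(3\sigma^2+2M^2)}\Big\},\quad\beta=2\rho\eta,\quad\gamma=n\eta\epsilon,\quad T=\Big\lceil\frac{16\Delta}{\eta\epsilon^2}\Big\rceil.$$
Then SLIM makes at most
$$5T=O\Big(\frac{\Delta\rho C^2M^2}{\epsilon^4}+\frac{n\Delta(\sigma^2+M^2)}{\epsilon\delta^2}\Big)$$
oracle calls, and there are random $z$, $e$ and $q\in\partial H(z,e)$ with
$$\mathbb E\|q\|^2\le\epsilon^2,\qquad\mathbb E\|w_\tau-z\|^2\le\epsilon^2/\rho^2,\qquad\mathbb E\|e_i\|^2\le\delta^2\quad\text{for all }i.$$

Removing the shift gives our main upper bounds. Their constants, and the threshold on $\epsilon$, depend only on $C,M,\sigma,\rho,\Delta$.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold and let $\epsilon$ be sufficiently small. With suitable parameters, the output of SLIM is, in mean square,

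- **(a)** $(\epsilon,\delta)$-stationary after $O(\epsilon^{-4}+n\epsilon^{-1}\delta^{-2})$ calls, for any given $0<\delta\le\epsilon$;
- **(b)** nearly $\epsilon$-stationary for $F_\lambda$ after $O(\epsilon^{-4}+n\lambda^{-1}\epsilon^{-3})$ calls, for any given $\epsilon^2\le\lambda\le\lambda_0$;
- **(c)** nearly $\epsilon$-stationary for $F$ after $O(n\epsilon^{-5})$ calls.

With $\lambda=\epsilon/C$, part (b) gives the guarantee of ALEXR2 in $O(n\epsilon^{-4})$ calls. The next result does the same for the two criteria reached by SONEX.

**Corollary 4.3.** Assume also (S), and fix $p\in(0,1)$. With $O(n\epsilon^{-4})$ calls, SLIM returns an approximate $\epsilon$-stationary solution with probability at least $1-p$.

Suppose further that the rank condition of [1] holds: there is $\mu>0$ such that, for all small $\epsilon'$, the Jacobian $\mathbf J$ of $\mathbf g=(g_1,\dots,g_n)$ satisfies $\mathbf J\mathbf J^\top\succeq\mu^2I$ wherever $\|\nabla F_{\epsilon'/C}\|\le\epsilon'$. Then, on the same event, the output is nearly $O(\epsilon)$-stationary for $F$. In this last statement the constant and the threshold on $\epsilon$ also depend on $n$ and $\mu$.

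The proofs are in Appendix B.

### 4.2 Matching Lower Bounds

An algorithm may now be any randomized rule that knows the $f_i$, makes adaptive oracle calls, and outputs a point.

**Theorem 4.4.** There are absolute constants $c,\epsilon_0,\bar C>0$ such that the following holds for $\epsilon\le\epsilon_0$. In each case below, every algorithm within the stated budget misses the stated target with probability at least $9/10$ on some instance. The instance satisfies Assumptions 3.1(S) and 3.2, with convex $f_i$, $w_0=0$ and $C,L_g,M,\sigma,\Delta\le\bar C$.

- **(i)** For any $n$ and $\delta$: budget $c\epsilon^{-4}$, target $(10\epsilon,10\delta)$-stationarity.
- **(ii)** For $n\le\epsilon^{-2}$ and $\epsilon^2\le\delta\le\epsilon$: budget $cn\epsilon^{-1}\delta^{-2}$, target $(10\epsilon,10\delta)$-stationarity.
- **(iii)** For $n\le\epsilon^{-1}$ and $0<\lambda\le\epsilon$: budget $cn\epsilon^{-4}$, target near $10\epsilon$-stationarity for $F_\lambda$.

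**Remark.** The proof is in Appendix C. By Markov's inequality, a mean-square guarantee meets the corresponding target with probability at least $0.97$. For convex $f_i$ and smooth $g_i$, the chain rule shows that a nearly $\epsilon$-stationary point of $F$ is $(\epsilon,0)$-stationary. Hence (ii) with $\delta=\epsilon^2$ matches Theorem 4.2(c).

Part (i) is a globally Lipschitz variant of the bound in [15], included for completeness. In (ii) and (iii) the sampled maps and their Jacobians are also Lipschitz in mean square. The dimensions of the hard instances grow as $\epsilon\to0$.

## 5 Application to Constrained Optimization

Consider minimizing $g_0(w)$ subject to $g_i(w)\le0$ for $i=1,\dots,m$. All functions are scalar, Lipschitz and weakly convex, and $g_0$ is bounded below. They have oracles as in Assumption 3.2, except that no values of $g_0$ are needed. We use the constraint qualification of [1].

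**Assumption 5.1.** There is $\mu>0$ such that $\|\sum_{i=1}^m\nu_ih_i\|\ge\mu\|\nu\|$ for every infeasible $w$, all $h_i\in\partial g_i(w)$ and all $\nu\in\mathbb R^m$.

Let $\varrho=m(M+1)/\mu$. Apply SLIM with inner maps $(g_0,g_i)$, outer functions $(a,b)\mapsto a+\varrho[b]_+$, and $\lambda=\epsilon/\varrho$.

**Theorem 5.2.** Let Assumption 5.1 hold, regard $m$ and $\mu$ as constants, and let $\epsilon$ be sufficiently small. After $O(\epsilon^{-4})$ calls, SLIM returns $w$ for which there are random $z$ and $\nu\ge0$ with
$$\mathbb E\|w-z\|^2\le\epsilon^2,\qquad\mathbb E\operatorname{dist}\Big(0,\ \partial g_0(z)+\sum_{i=1}^m\nu_i\partial g_i(z)\Big)^2\le\epsilon^2.$$
With probability at least $1-\epsilon^2$, also $g_i(z)\le\epsilon$ and $|\nu_ig_i(z)|\le\varrho\epsilon/m$ for all $i\ge1$.

The proof is in Appendix D.

## 6 Conclusions and Discussion

Treating the tracking error as a shift of the problem lowers the complexity of non-smooth FCCO from $\epsilon^{-5}$ to $\epsilon^{-4}$. For near stationarity without a rank condition, $\epsilon^{-5}$ is both attainable and necessary.

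Some questions remain. When the inner tolerance must hold for every $i$, our bounds match in $\epsilon$ but not in $n$. The $\epsilon^{-5}$ lower bound uses a growing inner dimension, so bounded $d_1$ may allow a better rate. We have not analyzed the mini-batch and Adam-type variants considered in [1].

## References

[1] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. NeurIPS, 2025. arXiv:2506.02504.

[2] Q. Hu, D. Zhu, T. Yang. Non-smooth weakly-convex finite-sum coupled compositional optimization. NeurIPS, 2023.

[3] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. Math. Program., 2022.

[4] B. Wang, T. Yang. Finite-sum coupled compositional stochastic optimization: theory and applications. ICML, 2022.

[5] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

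[6] Q. Tran-Dinh, N. Pham, L. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. ICML, 2020.

[7] M. Zhang, J. Wu, S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

[8] Y. Yao, Q. Lin, T. Yang. A note on complexity for two classes of structured non-smooth non-convex compositional optimization. arXiv:2411.14342.

[9] V. Mai, M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. ICML, 2020.

[10] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[11] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. SIAM J. Control Optim., 2021.

[12] K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. SIAM J. Optim., 2022.

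[13] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[14] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[15] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[17] J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[18] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[19] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

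[20] M. Yang, G. Li, Q. Hu, Q. Lin, T. Yang. Single-loop algorithms for stochastic non-convex optimization with weakly-convex constraints. arXiv:2504.15243.

[21] W. Liu, Y. Xu. A single-loop SPIDER-type stochastic subgradient method for expectation-constrained nonconvex nonsmooth optimization. arXiv:2501.19214.

[22] R. Huang, J. Zhang, A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. arXiv:2504.07607.

[23] Y. Cui, Q. Shi, X. Wang, X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230.

[24] L. Tang, X. Wang, L. Zhang. Primal-dual Halpern-PAGE algorithm for constrained stochastic weakly convex optimization. arXiv:2606.25355.

## A Proofs of Technical Lemmas

Let $0<\lambda\le\lambda_0$. It is standard that $f_{i,\lambda}$ is continuously differentiable, with
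$$\nabla f_{i,\lambda}(u)=\frac{u-\operatorname{prox}_{\lambda f_i}(u)}\lambda\in\partial f_i(\operatorname{prox}_{\lambda f_i}(u)),\qquad f_i-\frac{\lambda C^2}2\le f_{i,\lambda}\le f_i.\tag{2}$$
In particular $\|\nabla f_{i,\lambda}\|\le C$, and $\nabla f_{i,\lambda}\ge0$ under (W). Moreover,
$$-\rho_f\|u'-u\|^2\le f_{i,\lambda}(u')-f_{i,\lambda}(u)-\langle\nabla f_{i,\lambda}(u),u'-u\rangle\le\frac{\|u'-u\|^2}{2\lambda}.\tag{3}$$
For the upper bound, use $\operatorname{prox}_{\lambda f_i}(u)$ as a candidate in the definition of $f_{i,\lambda}(u')$. The lower bound holds because $f_i(t)+\frac1{2\lambda}\|t-u\|^2+\rho_f\|u\|^2$ is jointly convex when $2\lambda\rho_f\le1$.

Each coordinate of $s\mapsto g_i(w+sh)$ is Lipschitz. Wherever it is differentiable, its derivative is the inner product of $h$ with any subgradient of that coordinate of $g_i$. Hence
$$g_i(w+h)-g_i(w)=\int_0^1J_i(w+sh)h\,ds,\tag{4}$$
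and $g_i$ is $M$-Lipschitz.

**Lemma A.1.** Let $y_i=\nabla f_{i,\lambda}(g_i(w)+e_i)$. Then $\partial H(w,e)=\{\frac1n\sum_iB_i^\top y_i:B_i\in\partial g_i(w)\}$. Every $q$ in this set satisfies, for all $z$,
$$H(z,e)\ge H(w,e)+\langle q,z-w\rangle-\tfrac\rho2\|z-w\|^2,\tag{5}$$
$$F_\lambda(z)\ge F_\lambda(w)+\langle q,z-w\rangle-\tfrac\rho2\|z-w\|^2-\tfrac3{2\lambda}|e|^2.\tag{6}$$
The functions $H(\cdot,e)$, $F_\lambda$ and $F$ are $\rho$-weakly convex.

*Proof.* The functions $H(\cdot,e)$ and $\frac1n\sum_i\langle y_i,g_i(\cdot)\rangle$ differ by a constant plus $o(\|\cdot-w\|)$, so they have the same subdifferential at $w$. The formula follows directly under (S), and from the sum rule for weakly convex functions under (W). In both cases,
$$\langle y_i,g_i(z)-g_i(w)\rangle\ge\langle B_i^\top y_i,z-w\rangle-\tfrac{\rho_0}2\|z-w\|^2.\tag{7}$$
Apply the lower bound in (3) with $u=g_i(w)+e_i$ and $u'=g_i(z)+e_i$. Together with (7), this gives (5).

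With the same $u$, apply the lower bound at $u'=g_i(z)$ and the upper bound at $u'=g_i(w)$. Subtracting,
$$f_{i,\lambda}(g_i(z))-f_{i,\lambda}(g_i(w))\ge\langle y_i,g_i(z)-g_i(w)\rangle-2\rho_fM^2\|z-w\|^2-\big(2\rho_f+\tfrac1{2\lambda}\big)\|e_i\|^2.$$
Now (7) and $2\rho_f\le1/\lambda$ give (6). Weak convexity follows from (5), and passes to $F$ as $\lambda\to0$. ∎

**Lemma A.2.** Let $q\in\partial H(z,e)$, and let $(\Psi,\omega)$ be $(F_\lambda,0)$ or $(F,\lambda C^2)$. Let $z^\circ$ minimize $\Psi+\rho\|\cdot-z\|^2$, and put $r=\|z^\circ-z\|$. Then
$$\operatorname{dist}(0,\partial\Psi(z^\circ))\le2\rho r,\qquad\rho^2r^2\le\|q\|^2+3\rho|e|^2/\lambda+\rho\omega.$$

*Proof.* The first claim is the optimality condition. Strong convexity gives $\Psi(z^\circ)+\frac32\rho r^2\le\Psi(z)$. By (6) and (2),
$$\Psi(z^\circ)\ge\Psi(z)-\|q\|r-\tfrac\rho2r^2-\tfrac3{2\lambda}|e|^2-\tfrac\omega2.$$
Combine these and use $\|q\|r\le\|q\|^2/(2\rho)+\rho r^2/2$. ∎

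## B Convergence Analysis of SLIM

### B.1 Proof of Proposition 4.1

Put $\bar\gamma=\gamma/n=\eta\epsilon$. The parameter choices imply
$$\beta C^2M^2\le\epsilon^2/12,\qquad\gamma(3\sigma^2+2M^2)\le\delta^2,\qquad\beta,\gamma\le\tfrac12,\qquad\bar\gamma T\ge1.$$
The number of calls is $3T+n\lceil1/\gamma\rceil\le5T$.

Let $e_{i,t}=u_{i,t}-g_i(w_t)$ and $e_t=(e_{i,t})_i$. Let $p_t$ be the conditional mean of $G_t$ given all draws before iteration $t$. By Lemma A.1,
$$p_t\in\partial H(w_t,e_t),\qquad\mathbb E\|G_t\|^2\le C^2M^2.$$
Define the finite quantities
$$V=\frac1T\sum_{t=1}^T\mathbb E\|v_t\|^2,\qquad I=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle p_t,v_t\rangle,\qquad K=\max\{1,V/\epsilon^2\}.$$
We first bound the cost of the moving shift in terms of $K$, and then show that $K=1$.

**Lemma B.1.** For every $i$, $\frac1T\sum_{t<T}\mathbb E\|e_{i,t}\|^2\le K\delta^2$. There are numbers $c_t\ge0$ such that
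$$\mathbb E[H(z,e_{t+1})-H(z,e_t)]\le c_t\tag{8}$$
for every random $z$ determined before Step 3 of iteration $t$. For every $k\le T$, they satisfy
$$\mathbb EH(w_0,e_0)-\mathbb E\inf_zH(z,e_k)+\sum_{t<T}c_t\le\eta T\,\frac{K\epsilon^2}8.\tag{9}$$

*Proof.* Let $\mathbb E'$ condition on everything before Step 3 of iteration $t$. Write $e_{i,t+1}-e_{i,t}=X_i+Y_i$, where
$$X_i=\mathbf 1_{\{j=i\}}\gamma\,(g_i(w_t,\xi')-u_{i,t}),$$
$$Y_i=\mathbf 1_{\{j=i\}}nJ_i(w_t+sh_t,\xi'')h_t-(g_i(w_{t+1})-g_i(w_t)).$$
By Assumption 3.2 and (4),
$$\mathbb E'X_i=-\bar\gamma e_{i,t},\quad\mathbb E'\|X_i\|^2\le\bar\gamma\gamma(\|e_{i,t}\|^2+\sigma^2),\quad\mathbb E'Y_i=0,\quad\mathbb E'\|Y_i\|^2\le nM^2\|h_t\|^2.$$
Put $a_{i,t}=\mathbb E\|e_{i,t}\|^2$ and $b_t=2\bar\gamma\gamma(\sigma^2+M^2\epsilon^{-2}\mathbb E\|v_{t+1}\|^2)$. Since $n\eta^2=\bar\gamma\gamma/\epsilon^2$ and $\gamma\le\frac12$,
$$\mathbb E\|X_i+Y_i\|^2\le\bar\gamma a_{i,t}+b_t,\qquad a_{i,t+1}\le(1-\bar\gamma)a_{i,t}+b_t.$$
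Also $a_{i,0}\le\gamma\sigma^2$ and $\bar\gamma T\ge1$, so
$$a_{i,0}+\sum_{t<T}b_t\le\bar\gamma T\gamma(3\sigma^2+2M^2)K\le\bar\gamma TK\delta^2.$$
Summing the recursion gives $a_{i,k}+\bar\gamma\sum_{t<k}a_{i,t}\le\bar\gamma TK\delta^2$ for all $k\le T$. This proves the first claim. As $K\ge1$ and $\bar\gamma T\ge1$, it also gives
$$\mathbb E|e_k|\le\bar\gamma TK\delta,\qquad\sum_{t<T}\mathbb E|e_t|\le TK\delta.$$

In the upper bound of (3), the gradient $\nabla f_{i,\lambda}(g_i(z)+e_{i,t})$ is fixed under $\mathbb E'$. Thus (8) holds with
$$c_t=C\bar\gamma\,\mathbb E|e_t|+\frac{\bar\gamma\,\mathbb E|e_t|^2+b_t}{2\lambda}.$$
Since $\delta/\lambda\le C$, we get $\sum_{t<T}c_t\le2C\bar\gamma TK\delta$.

Finally, (2) gives $H(w_0,e_0)\le F(w_0)+C|e_0|$ and $H(z,e_k)\ge\inf F-1-C|e_k|$. The left side of (9) is therefore at most $\Delta+4C\bar\gamma TK\delta$. Each of these two terms is at most $\eta TK\epsilon^2/16$. ∎

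**Lemma B.2.** $K=1$, $V\le\frac5{18}\epsilon^2$ and $I\le\frac7{36}\epsilon^2$.

*Proof.* For $t\ge1$ we have $w_{t-1}-w_t=\eta v_t$. Apply (5) at $(w_t,e_t)$ with $z=w_{t-1}$, and then (8) for iteration $t-1$:
$$\eta\,\mathbb E\langle p_t,v_t\rangle\le\mathbb EH(w_{t-1},e_{t-1})-\mathbb EH(w_t,e_t)+c_{t-1}+\tfrac{\rho\eta^2}2\mathbb E\|v_t\|^2.$$
Sum over $1\le t\le T-1$. Using $v_0=0$, (9) and $\rho\eta\le\frac12$, we obtain
$$I\le K\epsilon^2/8+V/4.\tag{10}$$
The momentum update gives
$$\mathbb E\|v_{t+1}\|^2\le(1-\beta)^2\mathbb E\|v_t\|^2+2\beta(1-\beta)\mathbb E\langle p_t,v_t\rangle+\beta^2C^2M^2.$$
Averaging over $t<T$ yields $(2-\beta)V\le2(1-\beta)I+\epsilon^2/12$. With (10), this gives $V\le K\epsilon^2/8+V/4+\epsilon^2/12$, so $V\le\frac5{18}K\epsilon^2$. If $K>1$, then $V=K\epsilon^2$, a contradiction. Hence $K=1$, and the two bounds follow. ∎

To finish the proof of the proposition, let $x_t=w_t-\frac{1-\beta}{2\rho}v_t$. Since $\beta=2\rho\eta$, we have $x_0=w_0$ and $x_{t+1}=x_t-\eta G_t$. Define
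$$\Phi_t=\min_z\{H(z,e_t)+\rho\|z-x_t\|^2\}.$$
Let $z_t$ be the minimizer, so that $q_t:=2\rho(x_t-z_t)\in\partial H(z_t,e_t)$. Using $z_t$ as a candidate for $\Phi_{t+1}$ and applying (8),
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+c_t+2\rho\eta\,\mathbb E\langle p_t,z_t-x_t\rangle+\rho\eta^2C^2M^2.\tag{11}$$
By (5) and the $\rho$-strong convexity of the problem defining $z_t$,
$$\langle p_t,z_t-w_t\rangle\le H(z_t,e_t)-H(w_t,e_t)+\tfrac\rho2\|z_t-w_t\|^2\le\rho\|w_t-x_t\|^2-\rho\|z_t-x_t\|^2.$$
Consequently,
$$2\rho\langle p_t,z_t-x_t\rangle\le\tfrac12\|v_t\|^2-\tfrac12\|q_t\|^2+(1-\beta)\langle p_t,v_t\rangle.$$
Insert this in (11) and sum over $t<T$. Since $\Phi_0\le H(w_0,e_0)$ and $\Phi_T\ge\inf_zH(z,e_T)$, (9) and Lemma B.2 give
$$\mathbb E\|q_\tau\|^2\le\frac{\epsilon^2}4+V+2(1-\beta)I+\beta C^2M^2\le\Big(\frac14+\frac5{18}+\frac7{18}+\frac1{12}\Big)\epsilon^2=\epsilon^2.$$
Also $\|w_\tau-z_\tau\|\le(\|v_\tau\|+\|q_\tau\|)/(2\rho)$, whose $L^2$ norm is at most $\epsilon/\rho$. Take $(z,e,q)=(z_\tau,e_\tau,q_\tau)$, and bound $e_\tau$ by Lemma B.1. ∎

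### B.2 Proof of Theorem 4.2

(a) Apply Proposition 4.1 with $\delta'=\delta/(64C)$ in place of $\delta$, and $\lambda=\delta'/C$. Let $t_i=\operatorname{prox}_{\lambda f_i}(g_i(z)+e_i)$. By Lemma A.1 and (2), $q=\frac1n\sum_iB_i^\top y_i$ with $B_i\in\partial g_i(z)$ and $y_i\in\partial f_i(t_i)$. Moreover $\|t_i-g_i(z)\|\le\delta'+\|e_i\|$, which has $L^2$ norm at most $2\delta'\le\delta$.

(b), (c) For (b), apply the proposition with the given $\lambda$ and $\delta=\epsilon\sqrt{\lambda/(3\rho)}$. Its hypotheses hold because $\epsilon^2\le\lambda\le\lambda_0$. For (c), take $\delta=\epsilon^2/(4\rho C)$ and $\lambda=\delta/C$, which are admissible for small $\epsilon$.

In either case Lemma A.2 gives $\rho^2\mathbb Er^2\le2\epsilon^2$. So $\|w_\tau-z^\circ\|$ and $\operatorname{dist}(0,\partial\Psi(z^\circ))$ have $L^2$ norms at most $3\epsilon$. Replace $\epsilon$ by $\epsilon/3$. Substituting the two choices of $\delta$ in Proposition 4.1 gives the stated numbers of calls. ∎

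### B.3 Proof of Corollary 4.3

Use Theorem 4.2(b) with $\lambda=\epsilon/(2C)$ and accuracy $\epsilon\sqrt{p/2}/(2\rho)$. With probability at least $1-p$, the output $w$ and its witness $z$ satisfy
$$\|w-z\|\le\frac{\epsilon}{2\rho},\qquad\|\nabla F_\lambda(z)\|\le\frac{\epsilon}{2\rho}.$$
Let $t_i=\operatorname{prox}_{\lambda f_i}(g_i(z))$ and $y_i=\nabla f_{i,\lambda}(g_i(z))\in\partial f_i(t_i)$. Then $\|t_i-g_i(z)\|\le\epsilon/2$. Since $\rho\ge\max\{1,M,CL_g\}$,
$$\|t_i-g_i(w)\|\le\frac\epsilon2+\frac{M\epsilon}{2\rho}\le\epsilon,\qquad\Big\|\frac1n\sum_iJ_i(w)^\top y_i\Big\|\le\frac{(1+CL_g)\epsilon}{2\rho}\le\epsilon.$$

The second claim follows from the usual Lyusternik–Graves argument. The rank condition applies at $z$ with $\epsilon'=\epsilon/2$, so $\mathbf J=\mathbf J(z)$ has a right inverse $\mathbf J^+$ of norm at most $1/\mu$. With $\mathbf t=(t_1,\dots,t_n)$, consider
$$h\mapsto\mathbf J^+\big(\mathbf t-\mathbf g(z+h)+\mathbf Jh\big)$$
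on the ball $\|h\|\le\sqrt n\epsilon/\mu$. Its value at $0$ has norm at most half the radius. It is $\frac12$-Lipschitz when $2nL_g\epsilon\le\mu^2$. So it has a fixed point $h$, and $\mathbf g(z+h)=\mathbf t$.

It follows that $\frac1n\sum_iJ_i(z+h)^\top y_i\in\partial F(z+h)$. This vector has norm at most $\epsilon/2+CL_g\|h\|=O(\epsilon)$. ∎

## C Proof of the Lower Bounds

In this appendix all implicit constants are absolute, and $A=10^4\epsilon\le1$.

### C.1 A chain with gates

Fix a smooth non-decreasing $\Gamma:\mathbb R\to[0,1]$ with $\Gamma=0$ on $(-\infty,1]$, $\Gamma=1$ on $[2,\infty)$ and $\Gamma'\le2$. For $0<R\le1/8$, define
$$\kappa(r)=\int_0^r\Gamma(40s/R)\,ds,\qquad\phi(r)=\int_0^r\Gamma(40s/R)\big(1-\Gamma(8s-4)\big)\,ds.$$
Both functions vanish for $r\le R/40$. Their first derivatives lie in $[0,1]$ and their second derivatives are $O(1/R)$. Also $\kappa'=1$ on $[R/20,\infty)$, $\phi'=1$ on $[R/20,5/8]$, $\phi'=0$ on $[3/4,\infty)$, and $0\le\phi\le1$.

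Let $\omega_1,\dots,\omega_N\in\mathbb R^k$ be hidden unit vectors with independent uniform entries $\pm k^{-1/2}$. For variables $\zeta_j\in\mathbb R^k$ and *gates* $\psi_j\in[0,1]$, put
$$r_j=1-\|\zeta_j-\omega_j\|,\qquad U=\sum_{j=1}^N\Big[\tfrac12\kappa(\|\zeta_j\|)-\phi(r_j+R\psi_j)\Big].$$
All functions used below are constant in $r_j$ for $r_j\ge3/4$. Where $r_j\le3/4$, it is a smooth function of $\zeta_j$ with gradient norm $1$ and Hessian norm at most $4$.

**Lemma C.1.** Suppose $r_j<1/2$, and either $r_j\ge1/4$ or $\psi_j\ge1/10$. Then, with the gates held fixed, $\|\nabla_{\zeta_j}U+s(\zeta_j-\omega_j)\|\ge1/2$ for every $s\ge0$.

*Proof.* We have
$$\nabla_{\zeta_j}U=\tfrac12\kappa'(\|\zeta_j\|)\frac{\zeta_j}{\|\zeta_j\|}+\phi'(r_j+R\psi_j)\frac{\zeta_j-\omega_j}{\|\zeta_j-\omega_j\|},$$
where the first term is zero at $\zeta_j=0$. If $r_j+R\psi_j\ge R/20$, then $\phi'=1$ and the triangle inequality gives the claim.

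Otherwise $\psi_j\ge1/10$ and $r_j<-R/20$. Then $\|\zeta_j\|>R/20$, so $\kappa'=1$. Also $\langle\zeta_j,\zeta_j-\omega_j\rangle\ge\|\zeta_j-\omega_j\|^2-\|\zeta_j-\omega_j\|>0$. Hence the component along $\zeta_j$ is at least $1/2$. ∎

Say that a vector $x$ *misses* a hidden vector $\omega$ if $\langle\omega,x\rangle^2\le R\|x\|^2/200$. By Hoeffding's inequality, a fixed $x$ fails to miss $\omega$ with probability at most $2e^{-kR/400}$. If $\zeta_j$ misses $\omega_j$, completing the square gives $\|\zeta_j-\omega_j\|^2\ge1-R/200$, and therefore
$$r_j\le R/200.\tag{12}$$

### C.2 Proof of Theorem 4.4(ii) and (iii)

Take $(a,R)=(160\delta,\,20\delta/A)$ for (ii), and $(a,R)=(700\epsilon^{3/2},\,\epsilon)$ for (iii). For small $\epsilon$, both choices satisfy
$$R\le\tfrac18,\qquad6AR<a\le A/52,\qquad A/R=O(1),\qquad a\sqrt n/R=O(1).\tag{13}$$

Let $N=\lfloor1/A\rfloor$ and $w=(\zeta_1,\dots,\zeta_N,x_1,\dots,x_n)$, with $x_i\in\mathbb R^{Nk}$. For each $i,j$, draw a further independent hidden unit vector $\theta_{ij}\in\mathbb R^{Nk}$. It has independent uniform entries $\pm k^{-1/2}$ on the $j$-th block of $k$ coordinates and is zero elsewhere. Define
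$$b_i=\frac{\sqrt n}Rx_i,\qquad\psi_j=\frac1n\sum_i\frac{\langle\theta_{ij},b_i\rangle^2}{1+\|b_i\|^2},\qquad\alpha_j=\frac\pi2\Gamma(4r_j),\qquad\chi_j=\cos\alpha_j\prod_{l<j}\sin\alpha_l.$$
With $p=a^2$ and $\xi\sim\mathrm{Bernoulli}(p)$, the instance is
$$f_i(u^0,u^1)=u^0+\|u^1\|,\qquad g_i(w,\xi)=\Big(AU,\ a\Big(b_i-\frac\xi p\sum_j\chi_j\theta_{ij}\Big)\Big).$$
The oracle returns this value and its Jacobian. A superscript $1$ denotes the second component of a pair.

Informally, the direction $\omega_j$ is invisible until gate $j$ opens. Opening it requires a constant fraction of the vectors $\theta_{ij}$, and each of them takes about $1/p$ calls to see.

**Lemma C.2.** The constants $C,L_g,M,\sigma,\Delta$ of this instance are $O(1)$. The sampled maps and their Jacobians are $O(1)$-Lipschitz in mean square.

*Proof.* We may take $C=\sqrt2$. Also $F(0)=a$ and $F\ge-AN\ge-1$.

For symmetric $P$ with $\|P\|\le1$, direct differentiation shows that $b\mapsto b^\top Pb/(1+\|b\|^2)$ has gradient norm at most $2$ and Hessian norm at most $6$. Apply this in each block $x_i$, with $P=\sum_jc_j\theta_{ij}\theta_{ij}^\top$. For every $c\in[-1,1]^N$ we obtain
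$$\Big\|R\sum_jc_j\nabla\psi_j\Big\|\le2,\qquad\Big\|R\sum_jc_j\nabla^2\psi_j\Big\|\le\frac6R.\tag{14}$$
In particular, $\sum_j|R\langle\nabla\psi_j,h\rangle|\le2\|h\|$ for all $h$. The $r_j$ depend on disjoint blocks, so $\sum_j\langle\nabla r_j+R\nabla\psi_j,h\rangle^2\le10\|h\|^2$, where the sum runs over $j$ with $r_j\le3/4$. The chain rule now gives $\|\nabla U\|=O(\sqrt N)$ and $\|\nabla^2U\|=O(1/R)$. By (13), $AU$ has first and second derivatives of size $O(1)$.

Next, $\Sigma(\alpha)=(\chi_1,\dots,\chi_N,\prod_l\sin\alpha_l)$ is the spherical coordinate map onto the unit sphere. We have $\partial_l\Sigma=S_lE_l$, where $S_l=\prod_{m<l}\sin\alpha_m$, the $E_l$ are orthonormal, and $E_l$ depends only on $\alpha_l,\dots,\alpha_N$. Thus $\Sigma$ is 1-Lipschitz. So is each $S_l$, being a coordinate of such a map in fewer angles. Since $\|\partial_l^2\Sigma\|\le1$,
$$\|D^2\Sigma[h,h]\|=\Big\|\sum_lh_l^2\,\partial_l^2\Sigma+2\sum_lh_l\langle\nabla S_l,h\rangle E_l\Big\|\le3\|h\|^2.$$
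Each $\alpha_j$ depends only on $\zeta_j$, is $4\pi$-Lipschitz, and has Hessian $O(1)$. For fixed $i$ the $\theta_{ij}$ are orthonormal. Hence $w\mapsto\sum_j\chi_j\theta_{ij}$ has norm at most $1$, is $4\pi$-Lipschitz, and has an $O(1)$-Lipschitz Jacobian.

The lemma follows from $\mathbb E(a\xi/p)^2=1$ and $a\sqrt n/R=O(1)$. ∎

**Lemma C.3.** Suppose $y_i\in\partial f_i(t_i)$ and that $q=\frac1n\sum_iJ_i(z)^\top y_i$ satisfies $\|q\|\le A/8$. Then
$$\Big(\frac1n\sum_i\|y_i^1\|^2\Big)^{1/2}\le\frac{3AR}a.\tag{15}$$
If also $\frac1n\sum_i\|t_i^1-g_i^1(z)\|\le a/16$, then $r_j\ge1/2$ at $z$ for every $j$.

*Proof.* Here $y_i=(1,y_i^1)$ with $\|y_i^1\|\le1$. The $x_i$-block of $q$ is $A\nabla_{x_i}U+\frac a{R\sqrt n}y_i^1$. By (14), the full $x$-gradient of $U$ has norm at most $2$. This proves (15).

By (15) and (13), at least $3n/4$ indices have $\|y_i^1\|\le6AR/a<1$, which forces $t_i^1=0$. Under the extra hypothesis, at least $3n/4$ indices have $\|t_i^1-g_i^1(z)\|\le a/4$. So at least $n/2$ indices satisfy
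$$\Big\|b_i-\sum_l\chi_l\theta_{il}\Big\|\le\frac14.$$

Suppose $j$ is the first index with $r_j<1/2$. If $r_j<1/4$, then $\chi_j=1$ and the other $\chi_l$ vanish. In that case
$$\psi_j\ge\frac12\cdot\frac{(3/4)^2}{1+(5/4)^2}>\frac1{10}.$$
So Lemma C.1 applies whether or not $r_j<1/4$. The $\zeta_j$-block of $q$ then has norm at least $A/2-4\pi a\ge A/4$, a contradiction. ∎

In case (ii) we have $10\delta=a/16$, so the lemma applies to any witness of the target. In case (iii), take $t_i=\operatorname{prox}_{\lambda f_i}(g_i(z))$ and $y_i=(g_i(z)-t_i)/\lambda$ at the witness $z$. By (15), the average of $\|t_i^1-g_i^1(z)\|$ is at most $3\lambda AR/a\le a/16$, so the lemma applies again. In both cases, a successful output must have
$$r_N\ge\tfrac12-10\epsilon>\tfrac14.\tag{16}$$

**Lemma C.4.** Let $T\le Nn/(2000p)$. If $k$ is large enough, the output of any algorithm making $T$ calls has $r_N\le R/200$ with probability at least $9/10$.

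*Proof.* We simulate the oracle while revealing the hidden vectors in stages $j=1,\dots,N$. In stage $j$, the revealed vectors are all $\omega_l,\theta_{il}$ with $l<j$, and the $\theta_{ij}$ with $i$ in a set $S$ that starts empty.

On a call $(i,w)$, draw $\xi$. If $\xi=1$, add $i$ to $S$. Answer with the value and Jacobian of the formula for $g_i(w,\xi)$, modified by deleting the $\phi$-terms of index $l\ge j$ and setting $\alpha_j=0$. This answer uses only revealed vectors. Afterwards, if $|S|>n/100$, reveal the remaining vectors of index $j$ and end the stage. After stage $N$, use the true oracle.

Treat the output as one more query point. Call a query *good* if $\zeta_l$ misses $\omega_l$ and $x_i$ misses $\theta_{il}$, for all hidden vectors unrevealed when the query is chosen. Conditionally on the simulated history, the unrevealed vectors keep their original independent distributions. So the probability that some query is not good is at most
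$$2(T+1)N(n+1)e^{-kR/400},$$
which is at most $1/20$ for large $k$.

Consider a good query in stage $j$. By (12) and $|S|\le n/100$, every $l\ge j$ satisfies
$$r_l+R\psi_l\le\frac R{200}+R\Big(\frac1{100}+\frac R{200}\Big)<\frac R{40}.$$
Thus the deleted terms and $\alpha_j$ vanish in a neighborhood of the query, and the simulated answer is the true one. If all queries are good, the simulated and true runs coincide.

Finishing $N$ stages requires more than $Nn/100$ draws with $\xi=1$. By Markov's inequality this has probability at most $100Tp/(Nn)\le1/20$. Outside the two bad events, $\omega_N$ is unrevealed at the output, and (12) gives the claim. ∎

Lemma C.4 and (16) show that the algorithm fails with probability at least $9/10$ on the random instance. By averaging, the same holds for some fixed choice of the hidden vectors. The budget $Nn/(2000p)$ has order $n/(Aa^2)$. This is $\Theta(n\epsilon^{-1}\delta^{-2})$ in (ii) and $\Theta(n\epsilon^{-4})$ in (iii). ∎

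### C.3 Proof of Theorem 4.4(i)

Take $R=1/8$, $N=\lfloor A^{-2}\rfloor$, $\zeta=w/A$, $\psi_1=1$ and $\psi_{j+1}=\Gamma(4r_j)$. For all $i$, let $f_i(u)=u$ and $g_i(w)=A^2U$. Each block $\zeta_j$ occurs in at most two summands of $U$. Hence $F$ has gradient $O(A\sqrt N)=O(1)$ and Hessian $O(1)$, and $F(0)-\inf F\le1$.

If $j$ is the first index with $r_j<1/2$, then $\psi_j=1$. Differentiating through $\psi_{j+1}$ adds a non-negative multiple of $\zeta_j-\omega_j$ to $\nabla_{\zeta_j}U$. Lemma C.1 then gives $\|\nabla F\|\ge A/2>10\epsilon$. So a successful output has $r_N\ge1/2-10\epsilon/A>1/4$.

Let $m(w)=1+\max\{l:r_l>1/8\}$, with $\max\emptyset=0$. Put $p=A^2$ and draw $\xi\sim\mathrm{Bernoulli}(p)$. The oracle multiplies the value and gradient of the $\phi$-term of index $m(w)$, if there is one, by $\xi/p$. It reports all other terms exactly. The masked term has value at most $A^2$ and gradient norm at most $2A$. The oracle is therefore unbiased with variance $O(1)$.

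Simulate as in Lemma C.4. In stage $j$ the vectors $\omega_1,\dots,\omega_{j-1}$ are revealed. A draw $\xi=1$ reveals $\omega_j$ before the answer and ends the stage. At a good query, (12) has three consequences:

- The index $m(w)$ is at most $j$ and is determined by $\omega_1,\dots,\omega_{j-1}$.
- The $\phi$-terms of index greater than $j$ vanish locally.
- The term of index $j$ vanishes locally unless $m(w)=j$, in which case it is reported only when $\xi=1$.

So the simulator can compute $m(w)$ from the indices $l<j$, delete the $\phi$-terms of index $l>j$, and keep term $j$ only when $m(w)=j$ and $\xi=1$. Its answers use only revealed vectors and are correct at good queries.

For large $k$, all queries are good with probability at least $19/20$. With $T\le N/(20p)=\Theta(\epsilon^{-4})$ calls, $\omega_N$ is revealed with probability at most $1/20$. Hence the output has $r_N\le R/200$ with probability at least $9/10$, and averaging fixes the instance. ∎

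## D Proof of Theorem 5.2

The argument follows the exact penalty argument of [1]. The penalized problem satisfies (W), and the smoothed outer function has gradient $(1,\min\{[b]_+/\lambda,\varrho\})$ at $(a,b)$. This does not depend on $a$. So SLIM never needs values of $g_0$, and the analysis may regard them as exact.

Theorem 4.2(b) gives $z$ with $\mathbb E\|w-z\|^2\le\epsilon^2$ and $\mathbb E\operatorname{dist}(0,\partial F_\lambda(z))^2\le\epsilon^2$ after $O(\epsilon^{-4})$ calls. By Lemma A.1 and the convexity of $\partial g_0(z)$,
$$\partial F_\lambda(z)=\partial g_0(z)+\sum_{i=1}^m\nu_i\partial g_i(z),\qquad\nu_i=\frac\varrho m\min\Big\{\frac{[g_i(z)]_+}\epsilon,1\Big\}.$$
If $g_i(z)>\epsilon$ for some $i\ge1$, then $\|\nu\|\ge\varrho/m$. Assumption 5.1 then gives $\operatorname{dist}(0,\partial F_\lambda(z))\ge\mu\varrho/m-M=1$. By Markov's inequality, this event has probability at most $\epsilon^2$.

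Outside it, $g_i(z)\le\epsilon$ for all $i\ge1$. Since $\nu_i=0$ whenever $g_i(z)\le0$, we also have $|\nu_ig_i(z)|\le\varrho\epsilon/m$. ∎
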